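# Rate-Adaptive Sensing Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal stopping rules tell an imaging system when it has measured enough. They are calibrated on fully sampled images, which are the scans the system is meant to avoid. We show that such images are unnecessary, and we determine the cost of doing without them. Suppose that each of $n$ incomplete calibration scans is supplemented by a random fraction $\rho$ of the frequency bands. We construct a procedure that keeps the full reconstruction error below a target with probability at least $1-\alpha$, for every image distribution and every $n$. Its mean sampling rate exceeds that of the best valid rule in a given family by $O((\log m)/m)$, where $m=\rho(1-\rho)^{-1}\log n$, whatever the resolution and the reconstruction model. A matching lower bound holds for all adaptive procedures. In particular, the excess can be made to vanish exactly when $\rho\log n\to\infty$. The procedure ends each scan with a few random measurements, and a fixed acquisition order cannot achieve vanishing excess. The main tool is a dimension-free bound for weighted sums of independent variables with complex-valued laws.

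## 1. Introduction

An accelerated imaging system measures part of an image and lets a model fill in the rest. The error of the result lies in the part that was not measured, so the system cannot check it directly. Yang and Zhang (2026) treat the decision to stop measuring as a calibration problem. Their method, CoRAS, predicts a stopping time from the early reconstruction path and adjusts it by conformal prediction, so that the error meets a target with probability at least $1-\alpha$.

This guarantee rests on calibration images for which the error is known. Each of them must be acquired in full, from the population on which the rule will be used. That requirement is hardest to meet where early stopping is most useful. Motion or radiation dose may rule out a complete scan, and a site that runs accelerated protocols accumulates only accelerated data.

Can a system learn when to stop without ever seeing a complete image? Random measurements give an unbiased estimate of the error of each image. Coverage, however, depends on the distribution of the error, and hence on the joint behavior of many frequency bands that are never observed together.

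### 1.1 Overview

We answer this question, with matching upper and lower bounds on the extra sampling it requires. The method randomizes twice. During calibration, it *probes* each band with probability $\rho$. At test time, it runs a stopping rule and then *tops up* the scan by acquiring each band with a small probability $\epsilon$.

The top-up makes coverage estimable. We show that the miscoverage of a topped-up rule can be recovered from the probes at a polynomial rate, and we find the exact exponent (Theorem 2). No smoothness, margin or independence across bands is assumed, and the rate does not depend on the number of bands. Balancing this rate against $\epsilon$ gives a valid procedure that is nearly as cheap as an oracle that knows the image distribution (Theorem 3). For fixed $\rho$, its excess sampling rate is of order

$$\frac{1-\rho}{\rho}\cdot\frac{\log\log n}{\log n}.$$

No procedure improves on this order, including the factor $\log\log n$ and the dependence on $\rho$ (Theorem 4). The candidate rules may be fully sequential, and their losses need not be monotone.

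Section 2 discusses earlier work. Section 3 defines the problem and states the main theorem. Section 4 develops the method, Section 5 gives the lower bounds, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Related work

Conformal prediction (Vovk et al., 2005) and risk control (Bates et al., 2021; Angelopoulos et al., 2021) calibrate a predictor on examples whose losses can be evaluated. So do their applications to imaging (Angelopoulos et al., 2022) and to sequential acquisition (Yang and Zhang, 2026; Li et al., 2026). We take the stopping problem and the bandwise decomposition of the loss from Yang and Zhang. Our final step, which selects a rule using upper confidence bounds, is standard in risk control. The new part is obtaining these bounds when no loss is observed.

Everink et al. (2025) remove the need for ground truth by using Stein's unbiased risk estimate. Their coverage is approximate and their measurement operator has full rank. Aldridge et al. (2026) allow a rank-deficient operator but exclude the error in its null space. Both papers name the rank-deficient case as unresolved, and in our setting the entire error lies in the null space. For partially observed responses, Cauchois et al. (2022) use a weaker notion of coverage, and Braun et al. (2025) guarantee coverage of the observed coordinates. A single image can be certified by dense random measurements (Ward, 2009; Malioutov et al., 2010) or random phase masks (Bafarassat, 2026). We use only the bands that the scanner already measures.

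Our analysis builds on lossy population recovery, in which a distribution on binary strings is estimated from randomly erased samples (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2017). The closest results are those of Polyanskiy et al. and of Jana et al. (2020), who obtain a logarithmic rate for recovering a distribution of counts after binomial thinning. From these two papers we borrow analytic continuation in the variable $(1+z)/(1-z)$, and the use of exponentials of this variable in lower bounds. Their setting corresponds to band errors equal to zero or one. Here the errors are arbitrary real numbers whose sum may be arbitrarily close to the threshold. For comparison, learning a halfspace from erased examples requires a sample size superpolynomial in the inverse margin (Kou et al., 2026).

Two further ideas enter the upper bound. We add artificial randomness and extrapolate backwards in its strength, as in simulation-extrapolation (Cook and Stefanski, 1994). To make this stable in every dimension, we use the principle that a concentrated random sum has arithmetic structure. This principle underlies Arak's method (Arak and Zaitsev, 1988) and inverse Littlewood–Offord theory (Tao and Vu, 2009). We prove the version we need.

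## 3. Calibration from incomplete scans

### 3.1 Bands and stopping rules

Let $Y$ be the image that a complete scan would return. In an orthonormal transform, split it into $K$ bands $Y^1,\dots,Y^K$, each acquired by one measurement. A band may be, for example, a column of Fourier coefficients. By Parseval's identity, the squared error of a reconstruction $\hat Y$ is

$$L=\sum_{s=1}^K\|Y^s-\hat Y^s\|^2 .$$

Fix a target $c>0$ and a miscoverage level $\alpha\in(0,1/2]$. Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

Every calibration image receives a *pilot scan*, whose record we denote by $X$. The pilot is any fixed acquisition scheme, possibly adaptive or randomized. The main example acquires the $t_1$ lowest-frequency bands.

A *rule* $\lambda$ acquires a set of bands $\mathcal A_\lambda$, keeps their measured values, and predicts every other band by $\hat Y_\lambda^s$. It uses only what it has acquired. We require $\mathcal A_\lambda$ and the predictions to be computable from $X$. The sampling rate and band errors of the rule are

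$$\theta_\lambda=|\mathcal A_\lambda|/K,\qquad R_{\lambda,s}=\|Y^s-\hat Y^s_\lambda\|^2\,\mathbf 1\{s\notin\mathcal A_\lambda\},$$

and its loss is $L_\lambda=\sum_sR_{\lambda,s}$.

In the main example, this covers every sequential stopping rule that ends by time $t_1$, with any reconstruction model. It also covers zero-filled reconstruction at any rate chosen from the pilot. When deployed, a rule acquires only its own bands and need not complete the pilot.

Let $\Lambda$ be a finite family of rules that contains the full scan. An oracle that knows the image distribution $P$ can use the cheapest valid mixture of these rules. Its sampling rate is

$$\theta^\star(P)=\min\Big\{\sum_\lambda q_\lambda\,\mathbb E\theta_\lambda:\ \sum_\lambda q_\lambda\,\mathbb P(L_\lambda>c)\le\alpha\Big\},$$

where $q$ ranges over probability vectors on $\Lambda$.

### 3.2 Probes and the excess sampling rate

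Let $Y_1,\dots,Y_{n+1}$ be independent draws from $P$. For each $i\le n$, we observe the pilot record and the bands in a probe set $S_i$. This set contains each band independently with probability $\rho\in(0,1)$, independently of everything else. We can therefore compute $R_{\lambda,s}$ on image $i$ for $s\in S_i$.

It is tempting to calibrate on the unbiased estimate $\rho^{-1}\sum_{s\in S}R_{\lambda,s}$. This is invalid. If the whole error lies in one band, the estimate is zero with probability $1-\rho$. When $\rho<\alpha$, a rule that always fails then appears to meet the target.

A *procedure* sees the calibration data, acquires bands of $Y_{n+1}$ in any adaptive and randomized way, and returns any reconstruction. Write $L_{n+1}$ for its loss and $\theta_{n+1}$ for its sampling rate. It is *valid* if

$$\mathbb P(L_{n+1}\le c)\ge1-\alpha\qquad\text{for every }P .$$

Its *excess sampling rate* is $\operatorname{Exc}(P)=\mathbb E\theta_{n+1}-\theta^\star(P)$. The procedure and the oracle face the same $c$ and the same $\alpha$. Define

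$$\mathcal E_n(\rho)=\sup_{K,\ \text{pilot},\ \Lambda}\ \ \inf_{\text{valid procedures}}\ \ \sup_P\ \operatorname{Exc}(P),$$

where the outer supremum is restricted to $|\Lambda|\le e^{\sqrt n}$. Finally, put

$$\gamma=\frac{1-\rho}{\rho},\qquad m=\frac{\log n}{\gamma}.$$

**Theorem 1 (Minimax excess sampling rate).** *There is a constant $m_0$, depending only on $\alpha$, such that for $m_0\le m\le n^{1/4}$,*

$$\frac1C\,\frac{\log m}{m}\ \le\ \mathcal E_n(\rho)\ \le\ 21\,\frac{\log m}{m}.$$

*For any sequence of probe rates, $\mathcal E_n(\rho_n)\to0$ if and only if $\rho_n\log n\to\infty$.*

Thus the oracle rate can be approached even when the probes cover a vanishing fraction of each calibration image.

## 4. Calibration by probing and topping up

### 4.1 Random top-up

Let $0<\epsilon\le1/2$ and $p=1-\epsilon$. After rule $\lambda$ stops, we acquire each remaining band independently with probability $\epsilon$ and replace its prediction by the measured value. The reconstruction model is not run again. The miscoverage becomes

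$$r_\lambda(\epsilon)=\mathbb P\Big(\sum_s\xi_sR_{\lambda,s}>c\Big),\qquad \xi_s\ \text{i.i.d. Bernoulli}(p).$$

The top-up adds at most $\epsilon$ to the mean sampling rate, and $r_\lambda(\epsilon)\le\mathbb P(L_\lambda>c)$. If $\rho\ge p$, the random sum can be simulated by discarding probes. The case of interest is $\rho<p$, where the sum involves more bands than the probes reveal.

### 4.2 Extrapolation of the miscoverage

We embed the Bernoulli multipliers in a family with constant mean. For $a>0$ and complex $w$ with $\operatorname{Re}w>0$, define

$$W_{a,w}(0)=1-\frac{2a}{w+1},\qquad W_{a,w}(k)=\frac{4a}{(w+1)^2}\Big(\frac{w-1}{w+1}\Big)^{k-1},\quad k\ge1 .$$

These weights sum to one and have mean $a$. For $w=1$ and $a\le1$, they form the Bernoulli$(a)$ law. For large real $w$, they form a geometric law with a large extra atom at zero, so that most bands are not used. For a finite real vector $R$, let

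$$H_a(w;R)=\sum_{(k_s)}\ \prod_sW_{a,w}(k_s)\ \mathbf 1\Big\{\sum_sk_sR_s>c\Big\},$$

where each $k_s$ ranges over the nonnegative integers. The series converges absolutely and locally uniformly, so $H_a$ is analytic in $w$.

Our target is $H_p(1;R)=\mathbb P(\sum_s\xi_sR_s>c)$. Since $W_{p,w}=(1-\rho)\delta_0+\rho W_{p/\rho,w}$, the probed subvector $R_S$ satisfies

$$\mathbb E_S\,H_{p/\rho}(w;R_S)=H_p(w;R).\tag{1}$$

At $w=1$, this unbiased estimator can be exponentially large in $K$. The next result gives a half-plane on which the dependence on $K$ disappears. It is the main technical step.

**Proposition 1 (Dimension-free bound).** *Let $a\ge1/2$, $\tau\ge1$ and $\operatorname{Re}w\ge a+1/\tau$. For every finite real vector $R$ and every threshold $c$,*

$$|H_a(w;R)|\le C\tau^3|w|^6 .$$

The right side of (1) is therefore controlled for $\operatorname{Re}w>p$, and it can be estimated stably for $\operatorname{Re}w>p/\rho$. The top-up places the target $w=1$ at distance $\epsilon$ inside the first half-plane, so we can reach it by analytic continuation. Without a top-up, it would lie on the boundary.

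Fix $\tau\ge2/\epsilon$. When $\rho<p$, define the real-valued statistic

$$g(R_S)=\frac1{2\pi i}\int_{\operatorname{Re}w=p/\rho+1/\tau}H_{p/\rho}(w;R_S)\,\frac{e^{\tau(w-1)}}{w^8(w-1)}\,dw .\tag{2}$$

When $\rho\ge p$, let $g(R_S)=H_{p/\rho}(1;R_S)$.

**Proposition 2 (Bias and range).** *There is an absolute constant $C_1$ such that, for every $R$ and $S$,*

$$|\mathbb E_S\,g(R_S)-H_p(1;R)|\le C_1\tau^4e^{-\tau\epsilon},\qquad |g(R_S)|\le1+C_1\tau^4e^{\tau(p\gamma-\epsilon)} .$$

Let $\hat r_\lambda$ be the average of $g$ over the calibration images, evaluated at the probed band errors of rule $\lambda$.

**Theorem 2 (Exact extrapolation exponent).** *Fix $\rho$ and $0<\epsilon\le\min\{1/2,1-\rho\}$, and let*

$$\beta=\frac{\epsilon\rho}{(1-\epsilon)(1-\rho)} .$$

*There is a constant $C'$, depending only on $\rho$ and $\epsilon$, such that the following holds for all large $n$. With $\tau=m/(2p)$, for every $K$, pilot, rule and image distribution,*

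$$\mathbb E|\hat r_\lambda-r_\lambda(\epsilon)|\le C'n^{-\beta/2}\log^4n .$$

*Conversely, for some $K$, pilot and rule, every estimator of $r_\lambda(\epsilon)$ has worst-case expected error at least $n^{-\beta/2}/(C'\log^3n)$.*

The exponent is symmetric in the probe rate and the top-up rate. It reaches the parametric value $1/2$ when $\epsilon+\rho=1$.

### 4.3 Calibration of the stopping rule

If $m<250$ or $n<1/\alpha$, use the full scan. Otherwise, set

$$\epsilon=\frac{20\log m}{m},\qquad\tau=\frac m4,\qquad \Delta=\frac{C_1}{m}+\Big(1+\frac{C_1n^{1/4}}{m}\Big)\sqrt{\frac{2\log(4n|\Lambda|)}{n}} .$$

Let $\hat\theta_\lambda$ be the average of $\theta_\lambda$ over the calibration images. Choose a probability vector $\hat q$ on $\Lambda$ that solves

$$\text{minimize }\sum_\lambda q_\lambda\hat\theta_\lambda\quad\text{subject to}\quad\sum_{\lambda\ne\text{full}}q_\lambda(\hat r_\lambda+\Delta)\le\alpha-\frac1n .\tag{3}$$

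For the test image, draw a rule from $\hat q$, run it, and top up at rate $\epsilon$.

**Theorem 3 (Marginal validity and efficiency).** *This procedure is valid for every $n$, $\rho$, $K$, pilot and finite family $\Lambda$. If $m\ge250$ and $|\Lambda|\le e^{\sqrt n}$, then for every $P$,*

$$\operatorname{Exc}(P)\le\frac{20\log m}{m}+\frac C\alpha\Big(\frac1m+n^{-1/4}\Big).$$

The mixture may put some weight on the full scan. If a full scan is impossible even at test time, this outcome can be read as an abstention that is charged the maximum cost.

Independence can be weakened to exchangeability, the assumption made by Yang and Zhang. Any $k$ of $n+1$ exchangeable variables are within total variation distance $k(k-1)/(2n+2)$ of a mixture of i.i.d. sequences (Diaconis and Freedman, 1980). Using only $\lfloor n^{1/3}\rfloor$ calibration images, at level $\alpha-n^{-1/3}$, therefore preserves validity. It changes $m$ by a constant factor.

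## 5. Lower bounds

The lower bounds hold in a *basic instance*. The bands are one-dimensional and the pilot is empty. The family $\Lambda$ consists of the full scan and the *null rule*, which acquires nothing and predicts zero. The image in this instance plays the role of the residual left after a pilot scan.

**Theorem 4 (Optimality).** *There are an absolute constant $C_0$ and a constant $m_0$ depending only on $\alpha$ with the following property. If $m\ge m_0$ and $C_0(m+\log n)^3\le K\le n$, then every valid procedure in the basic instance has*

$$\sup_P\operatorname{Exc}(P)\ge\frac{\log m}{Cm}.$$

*The same bound holds if the random probes are replaced by any adaptive design that reads at most $\rho K$ bands of each calibration image.*

The proof constructs two distributions that the calibration scans cannot distinguish. Under the first, the null rule is exactly valid. Under the second, an additional fraction of at least order $m^{-0.55}$ of the images misses the target by a relative amount of order $(\log m)/m$. A valid procedure must protect these images by sampling more of most images, or compensate with long scans of very hard ones.

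The same construction shows that the procedure must be allowed to leave the acquisition path.

**Proposition 3 (A fixed order is insufficient).** *Fix $\rho$ and $\alpha$, and consider the basic instance with $K=2n$. For all large $n$, every valid procedure that reads the test bands in the order $1,2,\dots$ and stops adaptively has $\sup_P\operatorname{Exc}(P)\ge1/C$.*

## 6. Discussion

A stopping rule can be calibrated from incomplete scans alone, with finite-sample control of the full error and an asymptotically optimal sampling rate. Ground truth still has substantial value. With fully sampled images, the program (3) can use empirical miscoverage rates and no top-up, and its excess is of order $\sqrt{\log(n|\Lambda|)/n}$. Without them, the worst-case excess decreases only logarithmically.

The results have three limitations. First, they identify rates: the constants are not tuned for realistic sample sizes, and we have not addressed efficient evaluation of (2). Second, the reconstruction model may use only bands recorded in the pilot. Third, the loss must be a sum of terms that are each revealed by one measurement. This excludes perceptual losses and the error of a root-sum-of-squares image in multi-coil MRI.

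The upper bound uses nothing else about images. It applies whenever an output has many parts, the loss is a sum of nonnegative terms over these parts, and checking a part reveals and repairs its error. One example is a generated document in which only some claims can be audited.

## References

Aldridge, H. J., Liaudat, T. I., Pereyra, M., and McEwen, J. D. (2026). Self-supervised conformal prediction with equivariant bootstrapping for image uncertainty quantification. arXiv:2605.18655.

Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I., and Lei, L. (2021). Learn then test: calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.

Angelopoulos, A. N., Kohli, A. P., Bates, S., et al. (2022). Image-to-image regression with distribution-free uncertainty quantification and applications in imaging. *ICML*.

Arak, T. V. and Zaitsev, A. Yu. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174.

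Bafarassat, M. (2026). One-bin Fourier challenges for dimension-free reconstruction certification. arXiv:2609.25019.

Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.

Braun, S., Berta, E., Jordan, M. I., and Bach, F. (2025). Multivariate standardized residuals for conformal prediction. arXiv:2507.20941.

Cauchois, M., Gupta, S., Ali, A., and Duchi, J. (2022). Predictive inference with weak supervision. arXiv:2201.08315.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.

De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.

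Everink, J. M., Tamo Amougou, B., and Pereyra, M. (2025). Self-supervised conformal prediction for uncertainty quantification in imaging problems. arXiv:2502.05127.

Jana, S., Polyanskiy, Y., and Wu, Y. (2020). Extrapolating the profile of a finite population. arXiv:2005.10561.

Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

Li, W., Qiao, N., Guo, X., and Sun, W. (2026). COINS: any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112.

Malioutov, D. M., Sanghavi, S. R., and Willsky, A. S. (2010). Sequential compressed sensing. *IEEE J. Sel. Top. Signal Process.* 4.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169.

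Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Ward, R. (2009). Compressed sensing with cross validation. *IEEE Trans. Inform. Theory* 55.

Yang, J. and Zhang, Y. (2026). Conformalized rate-adaptive sensing. arXiv:2607.26887.

## Appendix A. Technical proofs

Write $\omega(z)=(1+z)/(1-z)$. This function maps the unit disk onto the right half-plane, and

$$\operatorname{Re}\omega(z)=\frac{1-|z|^2}{|1-z|^2},\qquad\omega'(z)=\frac2{(1-z)^2}.$$

For a power series $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|F\|_1\le|F(0)|+2\sup_{|z|<1}|F'(z)| .\tag{4}$$

### A.1 Proof of Proposition 1

We use the following inequality of Esseen (1968). If $Z_s$ are independent random variables with independent copies $Z_s'$, then for $h>0$,

$$\sup_x\mathbb P\Big(x\le\sum_sZ_s\le x+h\Big)\le C\Big(\sum_s\mathbb E\min\{1,(Z_s-Z_s')^2/h^2\}\Big)^{-1/2}.\tag{5}$$

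**Lemma 1.** *Let $B\ge4$, let $W(0),W(1),\dots$ be complex numbers, and put $u(t)=\sum_kW(k)e^{ikt}$. Suppose that*

1. *$\sum_k|W(k)|e^{k/B}\le B$;*
2. *$\sum_kW(k)=1$, and $a=\sum_kkW(k)$ is real;*
3. *$|u(t)|\le1-(1-\cos t)/B$ for all real $t$.*

*For real $R_1,\dots,R_K$, let $\mu$ be the complex measure with Fourier transform $\phi(t)=\prod_su(tR_s)$. Then $|\mu((c,\infty))|\le CB^3$ for every $c$.*

*Proof.* We split the threshold function into dyadic scales. Each scale is bounded by a concentration probability. We then show that few scales contribute at each level of concentration.

**Step 1: dyadic decomposition.** Fix an odd function $F$ whose derivative is a Schwartz function with integral $2$ and Fourier support in $[-1/2,1/2]$. Put $\kappa(x)=F(2x)-F(x)$. Then

$$\sum_{j\in\mathbb Z}\kappa(2^jx)=\operatorname{sgn}x,\qquad|\kappa(x)|\le C\min\{|x|,|x|^{-1}\},\qquad\kappa(x)=\int_{-1}^1\hat\kappa(t)e^{itx}dt,$$

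with $\hat\kappa$ bounded. In particular, $\sum_j|\kappa(2^jx)|\le C$. Define

$$D_j=\int\kappa(2^j(x-c))\,d\mu(x)=\int_{-1}^1\hat\kappa(t)\,e^{-i2^jtc}\,\phi(2^jt)\,dt .$$

If $c$ is not an atom of $\mu$, then $\sum_jD_j=2\mu((c,\infty))-1$. By right-continuity in $c$, it suffices to prove $\sum_j|D_j|\le CB^3$.

Let $\zeta_s$ be independent, equal to $\pm1$ with probability $1/(2B)$ each and to $0$ otherwise. Put $Z=\sum_s\zeta_sR_s$ and

$$\psi_j=\mathbb E(1-2^j|Z|)_+=\int_{\mathbb R}\frac{1-\cos t}{\pi t^2}\prod_s\Big(1-\frac{1-\cos(2^jtR_s)}B\Big)dt .\tag{6}$$

Then $0<\psi_j\le1$, and condition 3 gives $|D_j|\le C\psi_j$. For $\ell\ge1$, let $\mathcal J_\ell=\{j:2^{-\ell}<\psi_j\le2^{1-\ell}\}$. We claim that for every $j^*\in\mathcal J_\ell$,

$$\sum_{j\in\mathcal J_\ell,\ j\le j^*}|D_j|\le CB^3\ell^32^{-\ell}.\tag{7}$$

Taking the supremum over $j^*$ and summing over $\ell$ then proves the lemma. Fix $\ell$ and $j^*$, and let $h=2^{-j^*}$.

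**Step 2: structure of the weights.** Since $\mathbb P(|Z|\le h)>2^{-\ell}$, inequality (5) gives

$$\sum_s\min\{1,R_s^2/h^2\}\le N:=\lceil CB4^\ell\rceil .$$

Call $s$ *large* if $|R_s|\ge h$ and *small* otherwise. At most $N$ indices are large, and the small ones satisfy $\sum R_s^2\le Nh^2$.

Let $I$ be a maximal set of indices such that every nontrivial $\{-1,0,1\}$-combination of $\mathbf r=(R_s)_{s\in I}$ has absolute value at least $h$. Write $d=|I|$. The factors in (6) lie in $[0,1]$. Dropping those outside $I$ gives $2^{-\ell}<\psi_{j^*}\le(1-1/B)^d$, so $d\le B\ell$. By maximality, for every $s$ there is $\mathbf e_s\in\{-1,0,1\}^d$ with $|R_s-\langle\mathbf e_s,\mathbf r\rangle|<h$.

Define

$$\tilde\phi(t)=e^{itx_0}\prod_{s\text{ large}}u(t\langle\mathbf e_s,\mathbf r\rangle),\qquad x_0=a\sum_{s\text{ small}}R_s,$$

and obtain $\tilde D_j$ from $D_j$ by replacing $\phi$ with $\tilde\phi$. Condition 1 gives $\sum_kk|W(k)|\le B^2$ and $\sum_kk^2|W(k)|\le2B^3$. Hence $u$ is $B^2$-Lipschitz and $|u(t)-e^{iat}|\le B^4t^2$. All factors of $\phi$ and $\tilde\phi$ have modulus at most one, by condition 3 and because $a$ is real. Comparing the products factor by factor gives $|\phi(t)-\tilde\phi(t)|\le2NB^4|t|h$ for $|t|\le1/h$. Therefore

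$$|D_j-\tilde D_j|\le CNB^42^{j-j^*},\qquad j\le j^* .\tag{8}$$

**Step 3: few scales are occupied.** Let $\nu(\mathbf x)$, $\mathbf x\in\mathbb Z^d$, be the Fourier coefficients of the function $\mathbf t\mapsto\prod_{s\text{ large}}u(\langle\mathbf e_s,\mathbf t\rangle)$ on the $d$-torus. Then $|\nu(\mathbf x)|\le1$, and

$$\tilde D_j=\sum_{\mathbf x}\nu(\mathbf x)\,\kappa(2^jy(\mathbf x)),\qquad y(\mathbf x)=\langle\mathbf x,\mathbf r\rangle+x_0-c .$$

Condition 1 gives $\sum_{\mathbf x}|\nu(\mathbf x)|e^{\|\mathbf x\|_\infty/B}\le B^N$. Put $M=\lceil B(N\log B+\ell)\rceil$. The points with $\|\mathbf x\|_\infty>M$ have total absolute mass at most $e^{-\ell}$, so they contribute at most $C2^{-\ell}$ to $\sum_j|\tilde D_j|$. Points with $y(\mathbf x)=0$ contribute nothing. For each remaining point, let $\sigma(\mathbf x)=-\log_2|y(\mathbf x)|$, so that

$$|\kappa(2^jy(\mathbf x))|\le C2^{-|j-\sigma(\mathbf x)|}.\tag{9}$$

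Take any $d+2$ of these points. The vectors $(\mathbf x,1)\in\mathbb Z^{d+1}$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial integer relation with coefficients bounded by $(d+1)!\,M^{d+1}$. The numbers $y(\mathbf x)$ satisfy the same relation. Put $Q=(d+2)!\,M^{d+1}$. If the values $\sigma(\mathbf x)$ were pairwise more than $\log_2Q$ apart, the largest $|y(\mathbf x)|$ with a nonzero coefficient could not be cancelled by the other terms. Hence a maximal separated subset $\Sigma$ of these values has at most $d+1$ elements, and every $\sigma(\mathbf x)$ lies within $\log_2Q$ of $\Sigma$.

**Step 4: summation.** Call $j\le j^*$ *exceptional* if

$$\operatorname{dist}(j,\Sigma)\le\log_2Q+d\log_2(2M+1)+\ell\qquad\text{or}\qquad j>j^*-\log_2(NB^4)-\ell .$$

There are at most $(2M+1)^d$ points in (9). By (8) and (9), the sum of $|D_j|$ over nonexceptional $j\le j^*$ is at most $C2^{-\ell}$.

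Since $d\le B\ell$ and $\log(NM)\le C(\ell+\log B)$, there are at most $CB^2\ell^2(\ell+\log B)\le CB^3\ell^3$ exceptional indices. Each one in $\mathcal J_\ell$ has $|D_j|\le C\psi_j\le C2^{-\ell}$. This proves (7). ∎

*Proof of Proposition 1.* We apply Lemma 1 to $W_{a,w}$ with $B=8\tau(1+|w|^2)\ge10$. Write $x=\operatorname{Re}w$. Summing the geometric series gives

$$\sum_kW_{a,w}(k)z^k=1-\frac{2a}{\omega(z)+w},$$

and condition 2 follows by expanding at $z=1$. For $z=e^{it}\ne1$, the number $\omega=\omega(z)$ is purely imaginary, and

$$|\omega+w|^2\le(1+|w|^2)(1+|\omega|^2)=\frac{2(1+|w|^2)}{1-\cos t}.$$

Hence

$$|u(t)|^2=1-\frac{4a(x-a)}{|\omega+w|^2}\le1-\frac{1-\cos t}{\tau(1+|w|^2)},$$

which gives condition 3. It also gives $|W_{a,w}(0)|\le1$.

For condition 1, let $v=2x/|w+1|^2$, so that $2/B\le v\le1/2$. Since $|w-1|^2/|w+1|^2=1-2v$ and $a\le x$, we have $|W_{a,w}(k)|\le2ve^{-v(k-1)}$ for $k\ge1$. Therefore

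$$\sum_k|W_{a,w}(k)|e^{k/B}\le1+\frac{2ve^{v/2}}{1-e^{-v/2}}\le7 .$$

The lemma gives $|H_a(w;R)|\le CB^3$. Finally, $B\le40\tau|w|^2$ because $|w|\ge1/2$. ∎

### A.2 Proof of Proposition 2

If $\rho\ge p$, then $g$ is a probability, and it is unbiased by (1). Suppose that $\rho<p$, and put $x_-=p+1/\tau$ and $x_+=p/\rho+1/\tau$. Then

$$1/2\le x_-\le1-1/\tau,\qquad x_+\ge1+1/\tau .$$

On both lines $\operatorname{Re}w=x_\pm$, we have $|w-1|\ge1/\tau$ and $\int|w|^{-2}|dw|\le2\pi$. Proposition 1 with $a=p/\rho$ gives $|g|\le C\tau^4e^{\tau(p/\rho-1)}$. This is the range bound, since $p/\rho-1=p\gamma-\epsilon$.

By (1), $\mathbb E_Sg$ equals the integral (2) with $H_p(w;R)$ in place of $H_{p/\rho}(w;R_S)$. By Proposition 1 with $a=p$, this integrand is $O(|w|^{-3})$ as $|w|\to\infty$ in the strip between the two lines. We may thus move the contour to $\operatorname{Re}w=x_-$. The pole at $w=1$ contributes $H_p(1;R)$, and the remaining integral is at most $C\tau^4e^{\tau(p-1)}$ in absolute value. ∎

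### A.3 Proof of Theorem 2

With $\tau=m/(2p)$, we have $e^{\tau p\gamma}=\sqrt n$ and $e^{-\tau\epsilon}=n^{-\beta/2}$. The standard deviation of $\hat r_\lambda$ is at most $\sup|g|/\sqrt n$, and $\beta\le1$. The upper bound follows from Proposition 2.

All lower bounds use the basic instance and the following images. Under $Q_N$, a uniformly random set of $N$ bands carries independent uniform signs, which we call *spikes*. The other bands are zero. For a law $\nu$ on the nonnegative integers, let $P_\nu=\sum_N\nu(N)Q_{\min(N,K)}$. We may choose $c>0$ freely, by rescaling the images.

Under $Q_N$, the numbers of probed spikes and probed zeros are independent, with

$$U\sim\operatorname{Bin}(N,\rho),\qquad V\sim\operatorname{Bin}(K-N,\rho).$$

Given $(U,V)$, the law of the probe record does not depend on $N$.

The following construction adapts that of Polyanskiy et al. (2017). For $A\ge1$, write

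$$F_A(z)=(1-z)^4e^{-A\omega(z)}=\sum_Nf_A(N)z^N .$$

Since $|F_A''|\le CA^2$ on the disk, we have $\sum_N(1+N)^4f_A(N)^2\le CA^4$. Also $\sum_Nf_A(N)=0$. Binomial thinning at rate $v$ substitutes $1-v+vz$ for $z$, and

$$F_A(1-v+vz)=v^4e^{-A(1-v)/v}F_{A/v}(z).\tag{10}$$

Take $A=m/2$, $\nu(N)=6\pi^{-2}(1+N)^{-2}$ and $\nu'=\nu+\eta A^{-2}f_A$. For small $\eta>0$, both are probability laws.

Every integer $j\ge0$ is a mode of $\operatorname{Bin}(N,\rho)$ for some $N\le j/\rho$. The $\rho$-thinning of $\nu$ therefore has mass at least $(1+j)^{-3}/C'$ at $j$. By (10), the $\chi^2$-divergence of the thinning of $\nu'$ from that of $\nu$ is at most $C'\eta^2e^{-2A\gamma}=C'\eta^2/n$. Fix $\eta$ so that $n$ independent thinned counts have total variation distance at most $1/4$ under the two laws.

For fixed $N$, the distance between $\operatorname{Bin}(K-N,\rho)$ and $\operatorname{Bin}(K,\rho)$ tends to zero as $K\to\infty$. For large $K$, the calibration data under $P_\nu$ and $P_{\nu'}$ are thus within distance $1/2$.

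The partial sums of $f_{A/p}$ are the coefficients of $(1-z)^3e^{-A\omega(z)/p}$. Their squares sum to $20$, because the exponential has modulus one almost everywhere on the circle. Their absolute values sum to at most $CA$, by (4). Hence the partial sum up to some $j_0$ has absolute value at least $1/(CA)$.

Take $c=j_0+1/2$. By (10) with $v=p$, for large $K$ the topped-up miscoverage of the null rule differs between $P_\nu$ and $P_{\nu'}$ by at least

$$A^{-3}e^{-A\epsilon/p}/C'=A^{-3}n^{-\beta/2}/C' .$$

Le Cam's two-point argument completes the proof. ∎

### A.4 Proof of Theorem 3

The full scan is valid, and the efficiency bound is trivial if $n<1/\alpha$. Assume that $m\ge250$ and $n\ge1/\alpha$. Then

$$\epsilon\le\tfrac12,\qquad\tau\epsilon\ge2,\qquad\tau^4e^{-\tau\epsilon}\le\frac1m,\qquad e^{\tau p\gamma}\le n^{1/4}.$$

By Proposition 2, the bias of $g$ is at most $C_1/m$, and $|g|\le1+C_1n^{1/4}/m$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$,

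$$|\hat r_\lambda-r_\lambda(\epsilon)|\le\Delta\quad\text{and}\quad|\hat\theta_\lambda-\mathbb E\theta_\lambda|\le\Delta\qquad\text{for all }\lambda .\tag{11}$$

The full scan is always feasible in (3). On the event (11), the miscoverage conditional on the calibration data is $\sum_\lambda\hat q_\lambda r_\lambda(\epsilon)\le\alpha-1/n$. This proves validity.

For efficiency, let $q^\star$ be an oracle mixture and put $\eta=\min\{1,(2\Delta+1/n)/\alpha\}$. Mix $q^\star$ with the full scan, giving the latter weight $\eta$. Recall that $r_\lambda(\epsilon)\le\mathbb P(L_\lambda>c)$. On (11), the constraint value of this mixture is therefore at most $(1-\eta)(\alpha+2\Delta)\le\alpha-1/n$. It is feasible, so

$$\sum_\lambda\hat q_\lambda\,\mathbb E\theta_\lambda\le\theta^\star(P)+\eta+2\Delta .$$

Adding the top-up and the complement of (11) gives $\operatorname{Exc}(P)\le\epsilon+\eta+2\Delta+1/n$. When $|\Lambda|\le e^{\sqrt n}$, we have $\Delta\le C(1/m+n^{-1/4})$. ∎

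### A.5 Proof of Theorem 4

We first construct a power series that is very small where $\operatorname{Re}\omega$ is large, and whose coefficients beyond a given index are almost all nonnegative.

**Lemma 2.** *Let $A\ge1$, $\Omega\ge8$ and an integer $k\ge4$ satisfy*

$$A^2\Omega^3(8/\Omega)^k\le10^{-3},\tag{12}$$

*and put $M=\lceil A\Omega^2\rceil$. There is a real power series $G(z)=\sum_NG_Nz^N$ such that*

$$\|G\|_1\le2\cdot9^k,\qquad G_{M+2k}\ge0.99,\qquad\sum_{N\ge M+k}\max\{-G_N,0\}\le0.01,$$

*and $|G(z)|\le\|G\|_1e^{-A\operatorname{Re}\omega(z)}$ for $|z|<1$.*

*Proof.* Let

$$J(z)=z^{2k}-\sum_{j<k}\binom{2k}j(z-1)^j=\sum_{j\ge k}\binom{2k}j(z-1)^j .$$

The first form shows that $\|J\|_1\le9^k$ and that $z^{2k}$ is the only term of degree at least $k$. The second shows that $|J(z)|\le4^k|1-z|^k$ when $|1-z|\le1$.

Substitute $z=(\omega-1)/(\omega+1)$, so that $1-z=2/(\omega+1)$, and put $\Phi(\omega)=z^MJ(z)/(1-z)^2$. This is a real polynomial in $1/(\omega+1)$ with no terms of degree below two. It is thus the Laplace transform of a real integrable function $f$ on $[0,\infty)$, given by

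$$f(x)=\frac1{2\pi i}\int_{i\mathbb R}\Phi(\omega)e^{x\omega}\,d\omega .$$

Replace the segment $[-i\Omega,i\Omega]$ by the right semicircle $|\omega|=\Omega$. On this semicircle,

$$|z|^2=1-\frac{4\operatorname{Re}\omega}{|\omega+1|^2}\le1-\frac{2\operatorname{Re}\omega}{\Omega^2},$$

so $|z|^M\le e^{-A\operatorname{Re}\omega}$. For $0\le x\le A$, it follows that $|\Phi(\omega)e^{x\omega}|\le4^k(2/|\omega|)^{k-2}$ on the whole contour. Integrating gives

$$f_*:=\sup_{0\le x\le A}|f(x)|\le\tfrac14\Omega^3(8/\Omega)^k .$$

Now define

$$G(z)=(1-z)^2\int_A^\infty f(x)e^{-x\omega(z)}\,dx .$$

The difference $z^MJ-G$ is the same integral over $[0,A]$. Its value at zero is bounded by $Af_*$, and its derivative on the disk is bounded by $A(4+2A)f_*$. By (4) and (12),

$$\|z^MJ-G\|_1\le13A^2f_*\le0.01 .$$

This gives the three claims about coefficients. Finally, $Ge^{A\omega}$ is bounded and analytic in the disk. At every boundary point other than $1$, its modulus is $|G|\le\|G\|_1$. The maximum principle for bounded analytic functions gives the last claim. ∎

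**Lemma 3.** *Let $A=16(\log n)/\gamma$, and suppose that $A,\Omega,k,M$ are as in Lemma 2. Put*

$$D=8\gamma+20(M+2k),\qquad\delta=\alpha9^{-k}/8 .$$

*If $4AD^2\le K\le n$, there are laws $\nu_0,\nu_1$ on $\{0,\dots,K\}$ such that:*

*(a) $\nu_0\{N\ge M+k\}=\alpha$ and $\nu_0(M)\ge1/4$;*

*(b) $\nu_1(M+2k)\ge0.9\delta$, and $\alpha':=\nu_0(K)=\nu_1(K)\ge\alpha-0.01\delta$;*

*(c) the laws of $n$ probe records at rate $\rho$ under $P_{\nu_0}$ and $P_{\nu_1}$ are within total variation distance $1/n$.*

*Proof.* Put $r=1-1/D$. Let $\mu(N)=\delta r^NG_N$ for $N\le K/2$, and $\mu(N)=0$ otherwise. Then $\|\mu\|_1\le\delta\|G\|_1\le1/8$. Under the signed mixture $\sum_N\mu(N)Q_N$, the generating function of $(U,V)$ is

$$\Xi=\sum_N\mu(N)a^Nb^{K-N},\qquad a=1-\rho+\rho z_1,\quad b=1-\rho+\rho z_2 .$$

We bound it for $|z_1|=|z_2|=1$. There $|a|^2=1-\gamma|1-a|^2$, and likewise for $b$.

If $|1-b|\ge1/(2D)$, then

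$$|\Xi|\le\tfrac18|b|^{K/2}\le\tfrac18e^{-K\gamma/(16D^2)}\le\tfrac18n^{-4}.$$

Otherwise, put $\zeta=ra/b$. We have $|r/b|\le1-1/(2D)$ and $|1-r/b|\le2/D$. Hence

$$1-|\zeta|^2\ge\max\Big\{\gamma|1-a|^2,\frac1{2D}\Big\},\qquad|1-\zeta|\le2\max\Big\{|1-a|,\frac2D\Big\}.$$

It follows that $\operatorname{Re}\omega(\zeta)\ge\min\{\gamma/4,D/32\}=\gamma/4$. By Lemma 2,

$$|\Xi|\le\delta\Big|\sum_{N\le K/2}G_N\zeta^N\Big|\le\tfrac18\big(e^{-A\gamma/4}+e^{-K/(4D)}\big)\le\tfrac14n^{-4}.$$

Taking $z_1=z_2=1$ shows that $|\sum_N\mu(N)|\le n^{-4}/4$. Subtract this total from $\mu(0)$. Now $\mu$ has total mass zero, $\|\mu\|_1\le1/4$, and $|\Xi|\le n^{-4}/2$. The polynomial $\Xi$ has at most $(K+1)^2$ coefficients. By Cauchy–Schwarz and Parseval, their absolute values sum to at most $(K+1)n^{-4}/2\le n^{-3}$.

Let $\mu^\pm$ be the positive and negative parts of $\mu$, and put $\alpha'=\alpha-\mu^-\{N\ge M+k\}$. Let $\bar\nu$ have mass $\alpha'$ at $K$ and mass $1-\alpha'-\|\mu^-\|_1\ge3/8$ at $M$. Define

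$$\nu_0=\bar\nu+\mu^-,\qquad\nu_1=\bar\nu+\mu^+ .$$

Part (a) is immediate. Part (b) follows from Lemma 2 and $r^{M+2k}\ge0.95$. Since $\nu_1-\nu_0=\mu$, the laws of one probe record are within distance $n^{-3}$, which gives (c). ∎

*Proof of Theorem 4.*

**Choice of distributions.** Let $\rho'=1/(1+\gamma/2)>\rho$. Apply Lemma 3 at probe rate $\rho'$, so that $A=32m$, and take

$$k=\lfloor\tfrac14\log A\rfloor,\qquad\Omega=8e^{12}.$$

The left side of (12) is at most $\Omega^3e^{12}/A$, so (12) holds for large $m$. For such $m$,

$$k^2\le M\le Cm,\qquad D\le C(m+\log n),\qquad\delta\ge\alpha A^{-0.55}/8 .$$

In particular, $4AD^2\le K$ if $C_0$ is large. Set $c=M+k-1$. By (a), the null rule is valid under $P_{\nu_0}$, so $\theta^\star(P_{\nu_0})=0$.

**The calibration data.** Probes at rate $\rho$ can be obtained by discarding probes at rate $\rho'$. An adaptive design can also be simulated, by answering its successive queries to an image with the probed values of that image in random order. The answers have the correct law because the bands are exchangeable. The simulation fails only if some image has fewer than $\rho K$ probes. We have

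$$\rho'-\rho=\frac{\gamma}{(1+\gamma)(2+\gamma)}\ge\frac{\min\{\gamma,1/\gamma\}}6\ge\frac1{6(m+\log n)} .$$

By Hoeffding's inequality, the failure probability is at most $ne^{-2K(\rho'-\rho)^2}\le1/n$. For either kind of design, the calibration data under $P_{\nu_0}$ and $P_{\nu_1}$ are therefore within distance $3/n$.

Fix a valid procedure, and let $T$ be the number of test bands it reads. Let $\mathbb P_N$ refer to calibration images from $P_{\nu_0}$ and a test image from $Q_N$. Validity under $P_{\nu_1}$ and part (b) give

$$\alpha'\,\mathbb P_K(L>c)+0.9\delta\,\mathbb P_{M+2k}(L>c)\le\alpha+3/n .\tag{13}$$

Write $E=\operatorname{Exc}(P_{\nu_0})$. Since the oracle rate is zero, $\alpha'\,\mathbb E_KT\le KE$ and $\mathbb E_MT\le4KE$.

**Images with $K$ spikes.** Given the history at stopping, the unread bands are independent uniform signs. Whatever the reconstruction, each contributes at least $1$ to the loss with probability at least $1/2$, independently. Also $c\le K/8$. On $\{T\le K/2\}$, the conditional probability of $L\le c$ is therefore at most $e^{-K/16}\le1/n$. By Markov's inequality, $\alpha'\,\mathbb P_K(T>K/2)\le2E$. Now (13) gives

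$$0.9\delta\,\mathbb P_{M+2k}(L>c)\le2E+0.01\delta+4/n .\tag{14}$$

**Images near the threshold.** Suppose that $E\le k/(320M)$, and put $t=\lfloor Kk/(20M)\rfloor$. By exchangeability, the successive values read in any adaptive order have the law of $Y^1,Y^2,\dots$. To study $T$ and the number of spikes found, we may thus assume that bands are read in their natural order.

Under $\mathbb P_M$, Markov's inequality gives $\mathbb P_M(T>t)\le1/4$. It also shows that the first $t$ bands contain more than $k$ spikes with probability at most $1/20$. Couple $Q_M$ with $Q_{M+2k}$ by adding $2k$ spikes at uniformly chosen empty bands. An added spike falls among the first $t$ bands with probability at most $2kt/K\le k^2/(10M)\le1/10$. Under $\mathbb P_{M+2k}$, the procedure therefore stops after finding at most $k$ spikes with probability at least $0.6$.

On this event, the unread part $Y'$ of the image has $\|Y'\|^2\ge M+k>c$, and its conditional law is symmetric. For any prediction $y$, at least one of $\|Y'-y\|$ and $\|{-Y'}-y\|$ is at least $\|Y'\|$. Hence $\mathbb P_{M+2k}(L>c)\ge0.3$, and (14) gives $E\ge0.13\delta-2/n$.

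We have shown that

$$E\ge\min\Big\{\frac k{320M},\ 0.13\delta-\frac2n\Big\}.$$

The first term is at least $(\log m)/(Cm)$. Since $\delta\ge\alpha(32m)^{-0.55}/8$ and $n\ge m^3$, the second term is the larger one when $m\ge m_0(\alpha)$. ∎

### A.6 Proof of Proposition 3

Apply Lemma 3 with $n$ bands, $k=4$ and $\Omega=10^3\cdot8^4A^2$. Condition (12) holds. Moreover, $4AD^2$ is bounded by a polynomial in $\log n$, so the lemma applies for large $n$. Set $c=M+k-1$, and prefix every image with $n$ zero bands. As before, the oracle rate under the first distribution is zero and (13) holds.

With calibration data from the first distribution, let $v$ be the probability that the procedure reads beyond the prefix. This event is independent of the test image. When it does not occur, the arguments above give failure probability at least $1-1/n$ on images with $n$ spikes, and at least $1/2$ on images with $M+2k$ spikes. By (13),

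$$(1-v)(\alpha+0.44\delta-1/n)\le\alpha+3/n .$$

The ratio $\delta/\alpha=9^{-4}/8$ is an absolute constant, so $v\ge1/C$ for large $n$. The excess sampling rate is at least $v/2$. ∎

### A.7 Proof of Theorem 1

Suppose that $m_0\le m\le n^{1/4}$, with $m_0$ large in terms of $\alpha$. The bound in Theorem 3 is then at most $21(\log m)/m$. Also $C_0(m+\log n)^3\le n$, so Theorem 4 applies with $K=n$ and gives the lower bound.

As $n\to\infty$, the conditions $\rho_n\log n\to\infty$ and $m\to\infty$ are equivalent. If they hold, Theorem 3 gives $\mathcal E_n(\rho_n)\to0$. Otherwise, $m$ is bounded along a subsequence by some $m'\ge m_0$. Probes can be discarded, so $\mathcal E_n$ is nonincreasing in $\rho$. Raising the probe rate until $m=m'$ shows that $\mathcal E_n(\rho_n)\ge(\log m')/(Cm')$ for all large $n$ in this subsequence. ∎
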